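\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Exact mixing rates for the empirical two-sample $U$-statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

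\begin{abstract}
We determine the mixing rates under which the empirical two-sample $U$-statistic of a stationary sequence converges for every measurable kernel, uniformly over the real line. The $\alpha$-mixing coefficients must be summable. The $\beta$-mixing coefficients must be $o(k^{-1/2})$ if the statistic is centered at its expectation, and only $o(k^{-1/3})$ if it is centered empirically. Both exponents remain optimal when the $\alpha$-mixing coefficients decay arbitrarily fast. The main tool is a deviation inequality for the degenerate part which is uniform in both parameters and loses no logarithmic factor.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $(X_i)_{i\in\Z}$ be a strictly stationary sequence with values in a Polish space $\X$ and marginal law $P$, and let $g\colon\X^2\to\R$ be a Borel function. Robust change-point tests compare the observations before and after a time $k$ through the counts
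\[
U_n(s,k)=\sum_{i=1}^k\sum_{j=k+1}^n\ind\{g(X_i,X_j)\leq s\}.
\]
For $g(x,y)=x-y$, the value at $s=0$ is the Wilcoxon statistic, and inversion in $s$ leads to the Hodges--Lehmann test of Dehling, Fried and Wendler \cite{DFW}. We ask how much mixing is needed for the weak convergence of
\begin{equation}\label{eq:en}
e_n(s,t)=n^{-3/2}\big(U_n(s,[nt])-\E U_n(s,[nt])\big),\qquad s\in\R,\ 0\leq t\leq1,
\end{equation}
and of its variants with other centerings. Dependence is measured by the usual coefficients. With $\F_0=\sigma(X_i,i\leq0)$ and $\F^k=\sigma(X_i,i\geq k)$, they are
\[
\alpha(k)=\sup_{A\in\F_0,\,B\in\F^k}|\PP(A\cap B)-\PP(A)\PP(B)|,\qquad
\beta(k)=\frac12\sup\sum_{i,j}|\PP(A_i\cap B_j)-\PP(A_i)\PP(B_j)|,
\]
where the second supremum is over finite partitions $(A_i)\subset\F_0$ and $(B_j)\subset\F^k$.

For fixed $s$, the limit was obtained by Cs\"org\H o and Horv\'ath \cite{CH} for independent data, and by Dehling, Fried, Garc\'ia and Wendler \cite{DFGW} for functionals of absolutely regular sequences. The two-parameter theorem is due to Dehling, Giraudo and Sharipov \cite{DGS}. For real data, they prove convergence in $D([-R,R]\times[0,1])$, $R<\infty$, provided that
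\begin{equation}\label{eq:dens}
\text{the laws of $g(x,X_0)$ and $g(X_0,x)$ have densities bounded uniformly in $x$,}
\end{equation}
that $\sum_kk^p\alpha(k)<\infty$ for some $p>2$, and that $\sum_kk\beta(k)<\infty$.

More is known about one-sample statistics. Following the work of Yoshihara \cite{Y}, Arcones and Yu \cite{AY} treated $U$-processes indexed by bounded VC classes under $\beta(k)=O(k^{-r})$, $r>1$. Giraudo's recent invariance principles for a single, possibly unbounded, kernel require $k^2\beta(k)\to0$ \cite{G1} or $\sum_kk\beta(k)<\infty$ \cite{G2}. Dehling and Wendler \cite{DW} work with $\alpha$-mixing alone, but impose a continuity condition on the kernel. For the ordinary empirical process, which governs the linear part, Rio \cite[Chapter 7]{R} and B\"ucher \cite{Bu} assume $\alpha(k)=O(k^{-r})$, $r>1$. Dedecker, Kroll, Merlev\`ede and Wendler \cite{DKMW} recently showed how to pass from that process to its sequential version under an optimal condition.

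We remove the assumption \eqref{eq:dens} and the restriction to bounded $s$ from the theorems of \cite{DGS}, and we replace both mixing conditions by optimal ones. The optimal $\beta$-mixing rates are far from summable, and they depend on the centering.

\subsection{Convergence of the two-sample $U$-statistic in $\ell^\infty(\R\times[0,1])$}

Put $\theta(s)=(P\otimes P)\{g\leq s\}$ and
\begin{gather*}
h_{1,s}(x)=\PP\{g(x,X_0)\leq s\}-\theta(s),\qquad h_{2,s}(y)=\PP\{g(X_0,y)\leq s\}-\theta(s),\\
h_{3,s}(x,y)=\ind\{g(x,y)\leq s\}-h_{1,s}(x)-h_{2,s}(y)-\theta(s).
\end{gather*}
When $\sum_k\alpha(k)<\infty$, we denote by $(B_1,B_2)$ the centered Gaussian process with
\begin{equation}\label{eq:cov}
\Cov\big(B_r(s,t),B_{r'}(s',t')\big)=(t\wedge t')\sum_{k\in\Z}\Cov\big(h_{r,s}(X_0),h_{r',s'}(X_k)\big).
\end{equation}
Convergence in $\ell^\infty$ is understood as in \cite{VW}, and includes the existence of a tight version of the limit.

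\begin{Theorem}\label{thm:1}
Let $g$ be any Borel function. Assume that
\begin{enumerate}[label=\textup{(B.\arabic*)}]
\item\label{B1} $\sum_{k\geq1}\alpha(k)<\infty$;
\item\label{B2} $k^{1/2}\beta(k)\to0$.
\end{enumerate}
Then $e_n\to W$ in distribution in $\ell^\infty(\R\times[0,1])$, where
\[
W(s,t)=(1-t)B_1(s,t)+t\big(B_2(s,1)-B_2(s,t)\big).
\]
\end{Theorem}

The expectation in \eqref{eq:en} is not available to the statistician. Two other centerings are given by $\theta$ and by its estimator
$\hat\theta_n(s)=\binom n2^{-1}\sum_{1\leq i<j\leq n}\ind\{g(X_i,X_j)\leq s\}$. With $k=[nt]$, set
\[
e_n^\circ(s,t)=\frac{U_n(s,k)-k(n-k)\theta(s)}{n^{3/2}},\qquad
e_n'(s,t)=\frac{U_n(s,k)-k(n-k)\hat\theta_n(s)}{n^{3/2}}.
\]

\begin{Theorem}\label{thm:2}
Let $g$ be any Borel function. Assume \ref{B1} and
\begin{enumerate}[label=\textup{(B.\arabic*)},start=3]
\item\label{B3} $k^{1/3}\beta(k)\to0$.
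\end{enumerate}
Then $e_n^\circ\to W$ and $e_n'\to W'$ in distribution in $\ell^\infty(\R\times[0,1])$, where
\[
W'(s,t)=W(s,t)-2t(1-t)Z(s),\qquad Z(s)=B_2(s,1)+\int_0^1\big(B_1(s,u)-B_2(s,u)\big)\,du .
\]
\end{Theorem}

\begin{Remark}
The uniform topology is finer than the Skorohod topology, so these convergences also hold in $D([-R,R]\times[0,1])$ for every $R$. The single condition $\sum_k\beta(k)<\infty$ implies \ref{B1}--\ref{B3}.
\end{Remark}

\begin{Remark}
The process $W$ is the limit found in \cite[Theorem 1.1]{DGS}. For symmetric $g$ we have $B_1=B_2$, hence $W'(s,t)=(1-2t)(B_1(s,t)-tB_1(s,1))$, which vanishes at $t=1/2$. This corrects the covariance given for the limit of $e_n'$ in the June 2020 arXiv version of \cite{DGS}, according to which $W$ and $W'$ would have the same law in this case.
\end{Remark}

Both theorems rest on an inequality for the degenerate part. Let
\[
\Delta_n=\sup_{s\in\R}\max_{k\leq n}\bigg(\Big|\sum_{1\leq i<j\leq k}h_{3,s}(X_i,X_j)\Big|+\Big|\sum_{1\leq i\leq k<j\leq n}h_{3,s}(X_i,X_j)\Big|\bigg).
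\]
For $0<\gamma<1$, and with the convention $\beta(0)=1$, we regularize the mixing rate by
\[
\psi_\gamma(m)=\max_{1\leq k\leq m}(k/m)^\gamma\beta(k-1).
\]

\begin{Theorem}\label{thm:dev}
For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for every strictly stationary sequence, every Borel function $g$ and all integers $n,m\geq1$,
\begin{equation}\label{eq:dev}
\PP\{\Delta_n>m^2\}\leq C_\gamma\,\frac nm\,\psi_\gamma(m).
\end{equation}
In particular, let $0<\kappa<1$. If $\beta(k)=O(k^{-\kappa})$ then $\Delta_n=O_\PP(n^{2/(1+\kappa)})$, and if $\beta(k)=o(k^{-\kappa})$ then $\Delta_n=o_\PP(n^{2/(1+\kappa)})$.
\end{Theorem}

No condition on $\alpha$ enters here. Under \ref{B3} alone, $e_n^\circ$ and $e'_n$ are therefore uniformly close to their linear parts.

\subsection{Optimality of the mixing conditions}

For $f\in\ell^\infty(\R\times[0,1])$, let $\Phi(f)=\sup\{|f(s,t)|:|s|\leq1,\ 0\leq t\leq1\}$. This functional is continuous on $\ell^\infty(\R\times[0,1])$ and on $D([-1,1]\times[0,1])$.

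\begin{Theorem}\label{thm:opt}
Let $(a_k)$ and $(b_k)$ be positive non-increasing sequences tending to $0$. In each of the following cases, there are a strictly stationary real sequence and a kernel $g$ satisfying \eqref{eq:dens} with the stated properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sum_ka_k=\infty$: we have $\alpha(k)\leq\beta(k)\leq a_k$ for all $k$, and none of $\Phi(e_n)$, $\Phi(e_n^\circ)$, $\Phi(e_n')$ is tight.
\item If $\limsup_k k^{1/2}b_k>0$: we have $\alpha(k)\leq a_k$ and $\beta(k)\leq b_k$ for all $k$, and $\Phi(e_n)$ does not converge in distribution.
\item If $\limsup_k k^{1/3}b_k>0$: we have $\alpha(k)\leq a_k$ and $\beta(k)\leq b_k$ for all $k$, and neither $\Phi(e_n^\circ)$ nor $\Phi(e_n')$ converges in distribution.
\end{enumerate}
\end{Theorem}

Suppose that $a_k\leq b_k$, and consider all kernels and all sequences with $\alpha(k)\leq a_k$ and $\beta(k)\leq b_k$. By the theorems above, $e_n$ converges throughout this class \emph{if and only if} $\sum_ka_k<\infty$ and $b_k=o(k^{-1/2})$. The same holds for $e_n^\circ$ and $e_n'$ with $o(k^{-1/3})$ in place of $o(k^{-1/2})$. Between the two thresholds, the expectation in \eqref{eq:en} can be dominated by events of vanishing probability, and is then the wrong centering.

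Part (i) is in the spirit of known counterexamples to the central limit theorem \cite{DMR94,Br97}. The point of (ii) and (iii) is that no rate of $\alpha$-mixing, however fast, lowers the two thresholds.

\subsection{Application}

Test statistics of Kolmogorov--Smirnov type can now be taken over the whole line.

\begin{Corollary}\label{cor}
Assume \ref{B1} and \ref{B3}, and let $\nu$ be a finite Borel measure on $\R$. Then, in distribution,
\[
\sup_{s\in\R,\,t\in[0,1]}|e_n'(s,t)|\to\sup_{s\in\R,\,t\in[0,1]}|W'(s,t)|,\qquad
\sup_{t\in[0,1]}\int e_n'(s,t)^2\nu(ds)\to\sup_{t\in[0,1]}\int W'(s,t)^2\nu(ds).
\]
The same is true for $(e_n^\circ,W)$, and for $(e_n,W)$ under \ref{B2}. Moreover, $\sqrt n(\hat\theta_n-\theta)\to2Z$ in distribution in $\ell^\infty(\R)$.
\end{Corollary}

\section{Proof}

Theorems \ref{thm:1} and \ref{thm:2} are obtained in four steps.
\begin{enumerate}
\item Hoeffding's decomposition separates a linear part, a degenerate part and a bias.
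\item The finite dimensional distributions of the linear part are identified.
\item The linear part is shown to be tight. Monotonicity in $s$ reduces this to lower tail estimates.
\item The degenerate part is treated as a single $U$-statistic with values in a Banach space of type 2 introduced by Pisier and Xu \cite{PX}. We couple it with independent blocks at every scale, which gives Theorem \ref{thm:dev}.
\end{enumerate}
The examples of Theorem \ref{thm:opt} are built afterwards.

A \emph{dyadic} integer is one of $1,2,4,\dots$. For a random element $Y$ of a normed space, we write $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. All suprema over $s$ are measurable, by right continuity.

\subsection{Proof of Theorem \ref{thm:1}}

\subsubsection{Hoeffding's decomposition}

Let $t_n=[nt]/n$ and $B_{n,r}(s,t)=n^{-1/2}\sum_{i=1}^{[nt]}h_{r,s}(X_i)$ for $r=1,2$. The definition of $h_{3,s}$ gives
\begin{equation}\label{eq:hoeff}
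e_n^\circ(s,t)=(1-t_n)B_{n,1}(s,t)+t_n\big(B_{n,2}(s,1)-B_{n,2}(s,t)\big)+R_n(s,t),
\end{equation}
where $\sup_{s,t}|R_n(s,t)|\leq n^{-3/2}\Delta_n$. By Proposition \ref{prop:coupling}, $|\PP\{g(X_i,X_j)\leq s\}-\theta(s)|\leq\beta(j-i)$ for $i<j$. At most $d$ pairs $i\leq k<j$ satisfy $j-i=d$, so
\begin{equation}\label{eq:bias}
\sup_{s,t}|e_n(s,t)-e_n^\circ(s,t)|\leq n^{-3/2}\sum_{d=1}^{n}d\,\beta(d).
\end{equation}
The right-hand side tends to $0$ under \ref{B2}.

\subsubsection{Finite dimensional distributions of the linear part}\label{sec:fidi}

Assume \ref{B1}, and let $f\colon\X\to\R^d$ be bounded and centered. By Proposition \ref{prop:wip} and the Cram\'er--Wold device, an increment of $n^{-1/2}\sum_{i\leq[nt]}f(X_i)$ over a time interval of length $u$ is asymptotically centered normal, with covariance matrix $u\sum_k\Cov(f(X_0),f(X_k))$.

Deleting $[n^{1/4}]$ terms from each increment has no effect on the limit, and $\alpha([n^{1/4}])\to0$. Increments over non-overlapping intervals are thus asymptotically independent. Taking functions $h_{r,s}$ as coordinates of $f$, we see that the finite dimensional distributions of $(B_{n,1},B_{n,2})$ converge to those given by \eqref{eq:cov}.

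\subsubsection{Convergence of the linear part}

\begin{Proposition}\label{prop:lin}
Under \ref{B1}, $(B_{n,1},B_{n,2})\to(B_1,B_2)$ in distribution in $\ell^\infty(\R\times[0,1])^2$.
\end{Proposition}

It remains to prove that each $B_{n,r}$ is asymptotically tight. Let $K(x,\cdot)$ be the law of $g(x,X_0)$ if $r=1$, and that of $g(X_0,x)$ if $r=2$. For a Borel set $A\subset\R$, put $\vartheta(A)=\E K(X_0,A)$ and
\[
\xi_i(A)=K(X_i,A)-\vartheta(A),\qquad S_k(A)=\sum_{i=1}^k\xi_i(A),\qquad M_n(A)=n^{-1/2}\max_{k\leq n}|S_k(A)|.
\]
Thus $B_{n,r}(s,t)=n^{-1/2}S_{[nt]}((-\infty,s])$. In this part, $C$ may depend on $\sum_k\alpha(k)$. Single points count as intervals.

\begin{Lemma}\label{lem:control}
There is a finite measure $\mu\geq\vartheta$ on $\R$, with $\mu(\R)\leq C$, such that $\E M_n(I)^2\leq16\mu(I)$ for all intervals $I$ and all $n$.
\end{Lemma}

\begin{proof}
Let $v(A)=\sum_{k\geq0}\E|\xi_0(A)\E(\xi_k(A)\mid\F_0)|$. Proposition \ref{prop:DR} gives $\E M_n(A)^2\leq16v(A)$.

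We first bound $v$ on partitions, by the random sign argument of Rio \cite[Chapter 7]{R}. Let $A_1,\dots,A_N$ be disjoint, fix $k\geq1$, and set $\varphi_j=|\xi_0(A_j)|\operatorname{sign}\E(\xi_k(A_j)\mid\F_0)$. Both $\sum_j|\varphi_j|$ and $\sum_j|\xi_k(A_j)|$ are at most $2$. Averaging over all $\eps\in\{-1,1\}^N$ and using \eqref{eq:ibr}, we get
\[
\sum_j\E[\varphi_j\xi_k(A_j)]=2^{-N}\sum_\eps\Cov\Big(\sum_j\eps_j\varphi_j,\sum_j\eps_j\xi_k(A_j)\Big)\leq16\alpha(k).
\]
Hence $\sum_jv(A_j)\leq4+16\sum_{k\geq1}\alpha(k)$.

Let $G(s)$ be the supremum of $\sum_jv(I_j)$ over finite families of disjoint intervals $I_j=(u_j,u_j']$ contained in $(-\infty,s]$. Then $G$ is bounded and non-decreasing, and $v((s,s'])\leq G(s')-G(s)$. Let $\mu_0$ be the measure defined by $\mu_0((s,s'])=G(s'+)-G(s+)$.

If $\ind_{I_l}\to\ind_I$ pointwise, every term of the series $v(I_l)$ converges, so $v(I)\leq\liminf_l v(I_l)$. The choice $I_l=(s+1/l,s'+1/l]$ gives $v((s,s'])\leq\mu_0((s,s'])$. Every interval is a pointwise limit of intervals of this form, so $v(I)\leq\mu_0(I)$ for all intervals $I$. Take $\mu=\mu_0+\vartheta$.
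\end{proof}

\begin{Lemma}\label{lem:lower}
Let $\delta>0$ and let $I$ be an interval with $\mu(I)\leq\delta$. For all $0<\lambda\leq1$ and $n\geq1$,
\[
\PP\Big\{\min_{k\leq n}S_k(I)<-4\lambda\sqrt n\Big\}\leq C\delta^2\lambda^{-4}.
\]
\end{Lemma}

\begin{proof}
Write $x=\lambda\sqrt n$ and $S_k=S_k(I)$. If $x<\delta$, then $\delta^2\lambda^{-4}>1$ and the bound is trivial. Otherwise let $q=[x/\delta]\geq x/(2\delta)$. Since $\xi_i(I)\geq-\delta$, the sequence $(S_k)$ decreases by at most $x$ in $q$ steps.

Let $\sigma=\inf\{j\geq1:S_{jq}<-x\}$, and suppose that $S_k<-4x$ for some $k\leq n$. Then $S_{q[k/q]}<-3x$, so $\sigma q\leq k$. As $S_{(\sigma-1)q}\geq-x$, we have $S_l\geq-3x$ for $\sigma q\leq l\leq(\sigma+1)q$. It follows that $k>(\sigma+1)q$ and $S_k-S_{(\sigma+1)q}<-x$. The event in the statement is therefore contained in
\[
\bigcup_{j\leq n/q}\Big(\{\sigma=j\}\cap\Big\{\max_{l\leq n}|S_{(j+1)q+l}-S_{(j+1)q}|>x\Big\}\Big).
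\]
In each intersection, the two events are separated by $q$ time units. By Lemma \ref{lem:control} and the bound $q\alpha(q)\leq\sum_k\alpha(k)$, the probability of the union is at most
\[
\PP\{M_n(I)>\lambda\}^2+\frac nq\alpha(q)\leq\frac{256\delta^2}{\lambda^4}+\frac{Cn}{q^2}\leq\frac{C\delta^2}{\lambda^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Let $\mathcal J_0=\{\R\}$. Given a family $\mathcal J_l$ of $2^l$ open intervals, cut each of them into a point and two open intervals, each carrying at most half of its $\mu$-mass. Let $\mathcal I_l$ be the family of the $3\cdot2^l$ pieces, and let $\mathcal J_{l+1}$ consist of the open ones. All members of $\mathcal J_l$ and $\mathcal I_l$ have mass at most $C2^{-l}$.

Fix $L$. Let $\Omega_{n,L}$ be the event that $S_k(I)\geq-4\cdot2^{-l/8}\sqrt n$ for all $l\geq L$, $I\in\mathcal I_l$ and $k\leq n$. By Lemma \ref{lem:lower},
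\[
\PP(\Omega_{n,L}^c)\leq C\sum_{l\geq L}2^l\,4^{-l}\,2^{l/2}\leq C2^{-L/2}.
\]
For $s\in J\in\mathcal J_L$, put $J^-=J\cap(-\infty,s]$ and $J^+=J\setminus J^-$. For any $L'>L$, each of these two sets is a disjoint union of at most two members of every $\mathcal I_l$, $L\leq l<L'$, and of a subset $A$ of a member of $\mathcal J_{L'}$. We have $S_k(A)\geq-n\vartheta(A)\geq-Cn2^{-L'}$. Letting $L'\to\infty$, we obtain $S_k(J^\pm)\geq-C2^{-L/8}\sqrt n$ on $\Omega_{n,L}$. Since $S_k(J^-)=S_k(J)-S_k(J^+)$, it follows that
\[
M_n(J^-)\leq M_n(J)+C2^{-L/8}\quad\text{on }\Omega_{n,L}.
\]
By Proposition \ref{prop:wip}, $M_n(J)$ converges in distribution to the maximum modulus of a Brownian motion on $[0,1]$, whose variance is at most $16\mu(J)\leq C2^{-L}$. Markov's inequality of order four for the limit gives
\[
\limsup_n\PP\Big\{\max_{J\in\mathcal J_L}M_n(J)\geq2^{-L/8}\Big\}\leq C2^{-L/2}.
\]
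Let $c_L(s)$ be the largest point of the finite set $\R\setminus\bigcup_{J\in\mathcal J_L}J$ not exceeding $s$. If there is none, put $c_L(s)=-\infty$ and $B_{n,r}(-\infty,t)=0$. We have shown that
\[
\limsup_n\PP\Big\{\sup_{s,t}|B_{n,r}(s,t)-B_{n,r}(c_L(s),t)|>C2^{-L/8}\Big\}\leq C2^{-L/2}.
\]
The map $c_L$ takes finitely many values, and for each of them $B_{n,r}(c,\cdot)$ is asymptotically equicontinuous by Proposition \ref{prop:wip}. Hence $B_{n,r}$ is asymptotically tight \cite[Theorem 1.5.6]{VW}. Together with Section \ref{sec:fidi}, this proves the proposition.
\end{proof}

\subsubsection{Negligibility of the degenerate part}

We now prove Theorem \ref{thm:dev}. In this part, $C$ depends only on $\gamma$. Write $\psi=\psi_\gamma$ and $\phi(q)=q\sqrt{\psi(q)}$.

We have $\psi(1)=1$ and $\beta(m)\leq\psi(m)$. The sequence $m^\gamma\psi(m)$ is non-decreasing. The sequence $\psi$ itself is non-increasing, because $\psi(m+1)\leq\max(\psi(m),\beta(m))$. In particular,
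\begin{equation}\label{eq:phi}
\psi(q)\geq q^{-\gamma},\qquad\phi(p)\leq(p/q)^{1-\gamma/2}\phi(q)\quad\text{for }p\leq q.
\end{equation}

A separable Banach space $\B$ has \emph{type 2 with constant $\tau$} if $\|\sum_a\eps_ax_a\|_2^2\leq\tau^2\sum_a\|x_a\|^2$ for all finite families in $\B$, where the $\eps_a$ are independent symmetric signs. By Fubini's theorem, any separable space $L^2(\Lambda;\B)$ then has type 2 with the same constant. For independent centered $\B$-valued variables $Y_a$, symmetrization and Doob's inequality give
\begin{equation}\label{eq:type}
\Big\|\max_l\Big\|\sum_{a\leq l}Y_a\Big\|\Big\|_2\leq4\tau\Big(\sum_a\|Y_a\|_2^2\Big)^{1/2}.
\end{equation}
From now on, $\tau$ is the absolute constant of Proposition \ref{prop:PX}. The first lemma uses an induction on the block length, a classical device for mixing sequences.

\begin{Lemma}\label{lem:one}
Let $\B$ have type 2 with constant $\tau$. Let $f\colon\X\to\B$ be Borel, with $\|f\|\leq M$ and $\int f\,dP=0$. Then $\|\sum_{i=1}^qf(X_i)\|_2\leq CM\phi(q)$ for every dyadic $q$.
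\end{Lemma}

\begin{proof}
We may take $M=1$. Call the left-hand side $u(q)$, and fix a dyadic $N\geq2$ with $8\tau N^{(\gamma-1)/2}\leq1/2$. Cut $\{1,\dots,Nq\}$ into $N$ blocks of length $q$. By Proposition \ref{prop:coupling}, the odd blocks can be replaced by independent ones, and so can the even blocks. Each replacement changes the block sum by at most $2q\sqrt{\beta(q)}$ in $L^2$. By \eqref{eq:type},
\[
u(Nq)\leq8\tau\sqrt N\,u(q)+2N\phi(q).
\]
In view of \eqref{eq:phi}, the ratio $r=u/\phi$ satisfies $r(Nq)\leq r(q)/2+2N^{\gamma/2}$. Also $r(q)\leq\psi(q)^{-1/2}\leq N^{\gamma/2}$ for $q\leq N$. By induction, $r(q)\leq4N^{\gamma/2}$ for all dyadic $q$.
\end{proof}

Fix $s_1<\dots<s_d$. Let $\B$ be $\R^d$ with the norm of Proposition \ref{prop:PX}, and let
\[
h(x,y)=(h_{3,s_l}(x,y))_{1\leq l\leq d}\in\B .
\]
This vector is a signed sum of four non-decreasing vectors with entries in $[0,1]$, so $\|h\|\leq8$. Moreover $\int h(x,y)P(dy)=\int h(y,x)P(dy)=0$ for every $x$.

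Let $(X_j')$ be an independent copy of $(X_i)$. For dyadic $p$ and $p'$, we claim that
\begin{equation}\label{eq:bilin}
\Big\|\sum_{i=1}^p\sum_{j=1}^{p'}h(X_i,X_j')\Big\|_2\leq C\phi(p)\phi(p').
\end{equation}
Indeed, regard $f(x)=\sum_{j\leq p'}h(x,X_j')$ as an element of $L^2(\Lambda;\B)$, where $\Lambda$ is the law of $(X_1',\dots,X'_{p'})$. Lemma \ref{lem:one}, applied to $h(x,\cdot)$, shows that $\|f(x)\|\leq C\phi(p')$ for every $x$. A second application, to the centered function $f$, gives \eqref{eq:bilin}.

For $x,y\in\X^q$, put
\[
H(x,y)=\max_{k\leq q}\Big\|\sum_{i=1}^q\sum_{j=1}^kh(x_i,y_j)\Big\|.
\]

\begin{Lemma}\label{lem:square}
Let $p\leq q$ be dyadic. There is a law $\Lambda_{q,p}$ on $\X^q$, with one-dimensional marginals $P$ and at total variation distance at most $(q/p)\beta(p)$ from the law of $(X_1,\dots,X_q)$, such that
\[
\|H(\zeta,\zeta')\|_2\leq Cqp\,\psi(p)
\]
whenever $\zeta$ and $\zeta'$ are independent with law $\Lambda_{q,p}$. For $p=q$, one can take the law of $(X_1,\dots,X_q)$ itself.
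\end{Lemma}

\begin{proof}
Cut $(X_1,\dots,X_q)$ into $N=q/p$ blocks of length $p$. Apply Proposition \ref{prop:coupling} to the odd blocks, and separately to the even blocks. Let $\Lambda_{q,p}$ be the law of the resulting vector. If $N=1$, no change is needed.

By the triangle inequality, we may restrict $i$ to the blocks of one parity and $j$ to the blocks of one parity. All the blocks of $\zeta$ and $\zeta'$ involved are then independent. Let $Y_j=\sum_ih(\zeta_i,\zeta_j')$, the sum being over the retained indices $i$.

Let $J$ be a set of $p'$ consecutive indices inside a block, with $p'$ dyadic. Conditionally on $\zeta'$, the sum $\sum_{j\in J}Y_j$ consists of at most $N$ independent centered terms, one for each block of $\zeta$. By \eqref{eq:type} and \eqref{eq:bilin},
\[
\Big\|\sum_{j\in J}Y_j\Big\|_2\leq C\sqrt N\phi(p)\phi(p').
\]
Let $M_c$ be the largest norm of a sum of the $Y_j$ over an initial segment of block $c$. For each dyadic $p'\leq p$, divide the block into $p/p'$ equal segments. An initial segment is a disjoint union of these, with at most one of each length. Hence, by \eqref{eq:phi},
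\[
\|M_c\|_2\leq C\sqrt N\phi(p)\sum_{p'\leq p\text{ dyadic}}(p/p')^{1/2}\phi(p')\leq C\sqrt N\phi(p)^2 .
\]
A partial sum of the $Y_j$ consists of complete blocks and of at most one incomplete block. The latter contributes at most $\max_cM_c\leq(\sum_cM_c^2)^{1/2}$. Conditionally on $\zeta$, the sums over the complete blocks are independent and centered, so \eqref{eq:type} applies to them. Both contributions have $L^2$ norm at most $CN\phi(p)^2=Cqp\,\psi(p)$.
\end{proof}

We now estimate $T_k=\sum_{1\leq i<j\leq k}h(X_i,X_j)$ by splitting the triangle of indices into squares. The \emph{scale} of a pair $(i,j)$ with $j-i\geq2$ is the largest dyadic $q$ such that $\lceil j/q\rceil-\lceil i/q\rceil\geq2$. By maximality, this difference is $2$ or $3$.

Write $I_a=\{(a-1)q+1,\dots,aq\}$. The pairs of scale $q$ form a disjoint union of squares $I_a\times I_{a+e}$ with $e\in\{2,3\}$. At most $2n/q$ of these squares contain a pair with $j\leq n$, and there is none if $q\geq n$. Let $T_{k,q}$ be the part of $T_k$ coming from the pairs of scale $q$, and let $T_q^*=\max_{k\leq n}\|T_{k,q}\|$. The pairs with $j=i+1$ contribute at most $8n$, so
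\begin{equation}\label{eq:whitney}
\max_{k\leq n}\|T_k\|\leq8n+\sum_{q<n\text{ dyadic}}T_q^*.
\end{equation}

\begin{Lemma}\label{lem:scale}
For dyadic $p\leq q<n$ and $x>0$,
\begin{gather}
\E T_q^*\leq Cnq\,\psi(q),\label{eq:small}\\
\PP\{T_q^*>x\}\leq C\,\frac np\,\psi(p)+C\,\frac{nq\,p^2\psi(p)^2}{x^2}.\label{eq:large}
\end{gather}
\end{Lemma}

\begin{proof}
A square $I_a\times I_{a+e}$ contributes at most $H((X_i)_{i\in I_a},(X_j)_{j\in I_{a+e}})\leq8q^2$ to $T_q^*$. The joint law of the two blocks is within $\beta(q)$ of the product law. By Lemma \ref{lem:square} with $p=q$, the expected contribution is at most $Cq^2\psi(q)+8q^2\beta(q)$. Summing over the squares gives \eqref{eq:small}.

For \eqref{eq:large}, sort the squares into ten classes according to $e$ and to $a$ modulo $5$. It suffices to treat one class. Its squares involve at most $4n/q$ blocks, any two of which are separated by at least $q$ indices. By Proposition \ref{prop:coupling} and Lemma \ref{lem:square}, the joint law of these blocks is within total variation distance
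\[
\frac{4n}q\Big(\beta(q)+\frac qp\beta(p)\Big)\leq8\,\frac np\,\psi(p)
\]
of a product of copies of $\Lambda_{q,p}$. We may therefore work under this product law.

For a square $Q$, let $Y_Q$ be the sum of $h$ over $Q$, and let $H_Q$ be the corresponding value of $H$. The $Y_Q$ are independent and centered, and $\|Y_Q\|\leq H_Q$. Number the squares of the class by increasing $a$. The condition $j\leq k$ retains an initial run of complete squares and at most one incomplete square. Thus the class contributes at most
\[
\max_l\Big\|\sum_{Q\leq l}Y_Q\Big\|+\max_QH_Q .
\]
By \eqref{eq:type} and Lemma \ref{lem:square}, this variable has $L^2$ norm at most $C\sqrt{n/q}\,qp\,\psi(p)$. Chebyshev's inequality gives \eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dev}]
Suppose first that $m$ is dyadic, and put $\eta=n\psi(m)/m$. We may assume that $\eta\leq1$. In what follows, $q<n$ is dyadic.

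For $q\leq m$ we have $q\psi(q)\leq(q/m)^{1-\gamma}m\psi(m)$, and also $m\psi(m)\geq1$. By \eqref{eq:small} and Markov's inequality,
\begin{equation}\label{eq:near}
\PP\Big\{8n+\sum_{q\leq m}T_q^*>m^2\Big\}\leq\frac{Cnm\,\psi(m)}{m^2}=C\eta .
\end{equation}
For $m<q<n$, let $w_q$ be the largest dyadic integer not exceeding $\min\{q/m,(n/q)^{1/4}\}$. Apply \eqref{eq:large} with $p=mw_q$ and $x=x_q=m^2(q/n)^{1/8}$. Since $\psi(p)\leq\psi(m)$, we get
\begin{equation}\label{eq:far}
\PP\{T_q^*>x_q\}\leq\frac{C\eta}{w_q}+C\eta^2w_q^2\Big(\frac qn\Big)^{3/4}\leq C\eta\Big(\frac mq+\Big(\frac qn\Big)^{1/4}\Big).
\end{equation}
Over these values of $q$, the right-hand sides add up to at most $C\eta$, and the $x_q$ add up to at most $13m^2$. Combining \eqref{eq:whitney}, \eqref{eq:near} and \eqref{eq:far} gives
\[
\PP\Big\{\max_{k\leq n}\|T_k\|>14m^2\Big\}\leq C\eta .
\]
The norm of $\B$ dominates the supremum norm, and $C$ does not depend on $s_1,\dots,s_d$. Letting these points exhaust the rationals, we obtain the same bound for $\sup_s\max_k|\sum_{i<j\leq k}h_{3,s}(X_i,X_j)|$.

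The reversed sequence has the same coefficients $\beta(k)$. Applying the bound to it and to the kernel $g(y,x)$, we control $\sup_s\max_k|\sum_{k<i<j\leq n}h_{3,s}(X_i,X_j)|$ as well. Since
\[
\sum_{i\leq k<j\leq n}=\sum_{i<j\leq n}-\sum_{i<j\leq k}-\sum_{k<i<j\leq n},
\]
we conclude that $\PP\{\Delta_n>64m^2\}\leq Cn\psi(m)/m$ for dyadic $m$.

For an arbitrary $m\geq8$, use this estimate with the dyadic $m'\in(m/16,m/8]$, and note that $\psi(m')\leq16\psi(m)$. For $m<8$, the right-hand side of \eqref{eq:dev} exceeds $1$ as soon as $C_\gamma\geq64$. This proves \eqref{eq:dev}.

Finally, choose $\gamma\in(\kappa,1)$. If $\beta(k)$ is $O(k^{-\kappa})$ or $o(k^{-\kappa})$, then so is $\psi_\gamma(k)$. Take $m=[xn^{1/(1+\kappa)}]$ in \eqref{eq:dev}, with $x>0$ fixed. The upper limit of the right-hand side is at most a constant times $x^{-1-\kappa}$ in the first case, and is $0$ in the second.
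\end{proof}

Under \ref{B3}, Theorem \ref{thm:dev} with $\kappa=1/3$ gives $\Delta_n=o_\PP(n^{3/2})$. Hence, by \eqref{eq:hoeff} and Proposition \ref{prop:lin}, $e_n^\circ\to W$ under \ref{B1} and \ref{B3}. Condition \ref{B2} implies \ref{B3} and makes \eqref{eq:bias} tend to $0$. Theorem \ref{thm:1} is proved.

\subsection{Proof of Theorem \ref{thm:2}}

The convergence of $e_n^\circ$ has just been established. For $e_n'$, we start from
\[
e_n'(s,t)=e_n^\circ(s,t)-t_n(1-t_n)\sqrt n\big(\hat\theta_n(s)-\theta(s)\big)
\]
and
\[
\binom n2\big(\hat\theta_n(s)-\theta(s)\big)=\sum_{i=1}^n(n-i)h_{1,s}(X_i)+\sum_{j=1}^n(j-1)h_{2,s}(X_j)+\sum_{i<j\leq n}h_{3,s}(X_i,X_j).
\]
The last sum is bounded by $\Delta_n$. For the first two, use the identities
\[
\sum_{i=1}^n(n-i)h_{r,s}(X_i)=n^{3/2}\int_0^1B_{n,r}(s,u)\,du\qquad\text{and}\qquad j-1=(n-1)-(n-j).
\]
They give, uniformly in $s$,
\begin{equation}\label{eq:thetahat}
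\sqrt n\big(\hat\theta_n(s)-\theta(s)\big)=2B_{n,2}(s,1)+2\int_0^1\big(B_{n,1}(s,u)-B_{n,2}(s,u)\big)\,du+o_\PP(1).
\end{equation}
The bounded functions that are c\`adl\`ag in each variable form a closed subspace of $\ell^\infty(\R\times[0,1])$. It contains the paths of $B_{n,r}$, and hence almost all those of $B_r$. On this subspace, the linear maps appearing in \eqref{eq:hoeff} and \eqref{eq:thetahat} are continuous. Proposition \ref{prop:lin} and the continuous mapping theorem yield $e_n'\to W'$.

\subsection{Proof of Theorem \ref{thm:opt}}

The state spaces used below are Borel isomorphic to $\R$, so the examples can be transferred to real sequences. We use the following consequence of the triangle inequality for total variation. If $A'$ and $B'$ are independent, then
\begin{equation}\label{eq:switch}
\beta(\sigma(A),\sigma(B))\leq3\,\PP\{(A,B)\neq(A',B')\}.
\end{equation}
Throughout, $(\omega_i)_{i\in\Z}$ are independent uniform variables on $[0,1]$, independent of everything else.

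\subsubsection{Non-summable coefficients}

We may assume that $a_1\leq1$. Independently of the others, declare each integer interval $c$ of length $m\geq2$ \emph{active} with probability $\pi_m=(a_m-a_{m+1})/(6m)$. Intervals of length $1$ are always active. Give the intervals independent symmetric signs $\eps_c$.

The expected number of active intervals of length at least $2$ containing a given site is $\sum_mm\pi_m\leq1/6$. We can thus define $c(i)$ as the longest active interval containing $i$, the leftmost one in case of a tie. Put
\[
X_i=(\eps_{c(i)},\omega_i),\qquad g\big((z,u),(z',u')\big)=4z+u+u'.
\]
Then \eqref{eq:dens} holds, and $\ind\{g(X_i,X_j)\leq0\}=(1-\eps_{c(i)})/2$. Deactivating the intervals that contain both $0$ and $k$ makes $(X_i)_{i\leq0}$ and $(X_i)_{i\geq k}$ independent. By \eqref{eq:switch}, $\beta(k)\leq3\sum_{m>k}m\pi_m\leq a_k$.

Let $\nu_c=\#\{i:c(i)=c\}$. Given that $c$ is active and has length $m\geq2$, each of its sites is assigned to $c$ with probability at least $1/2$. Hence $\E\nu_c^2\geq\pi_mm^2/4$. Now $\sum_mm^2\pi_m\geq\frac16\sum_{m\geq2}a_m=\infty$. The ergodic theorem, applied for each length separately, shows that
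\begin{equation}\label{eq:ergodic}
\frac1n\sum_{c\subset(n/4,n/2]}\nu_c^2\to\infty\quad\text{in probability}.
\end{equation}

Let $n$ be a multiple of $4$. At $(s,t)=(0,1/2)$, each of the three processes equals $-\frac12n^{-1/2}\sum_{i\leq n}w_{n,i}\eps_{c(i)}$. Here $w_{n,i}=\frac12\ind\{i\leq n/2\}$ for $e_n$ and $e_n^\circ$, while
\[
w_{n,i}=\frac12\ind\{i\leq n/2\}-\frac{n-i}{2(n-1)}
\]
for $e_n'$. In both cases, $w_{n,i}\geq1/8$ for $n/4<i\leq n/2$. Conditionally on the set of active intervals, we therefore have a Rademacher sum whose variance tends to infinity in probability, by \eqref{eq:ergodic}. By the Paley--Zygmund inequality, its modulus is at least half its standard deviation with conditional probability at least $3/16$. This proves (i).

\subsubsection{Construction for \textup{(ii)} and \textup{(iii)}}

Let $\kappa=1/2$ in case (ii) and $\kappa=1/3$ in case (iii). There are $\epsilon\in(0,1/12]$ and integers $m_l$, with $m_1\geq2$ and $m_{l+1}\geq m_l^9$, such that $b_{2m_l}\geq12\epsilon m_l^{-\kappa}$. Put
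\[
\pi_l=\epsilon m_l^{-1-\kappa},\qquad\delta_l=\min(a_{2m_l},1/2)^2 .
\]
A \emph{cluster} $c=(u,l)$, with $u\in\Z$ and $l\geq1$, is the integer interval $(u,u+2m_l]$. We call $l$ its level. To each cluster we attach the following objects, all independent:
\begin{itemize}
\item uniform variables $\zeta^c_{r,v}$ on $[0,1]$, for $1\leq r\leq2m_l$ and $v\geq1$;
\item a Bernoulli variable $\eta_c$ of mean $\pi_l$, the cluster being \emph{active} if $\eta_c=1$;
\item for each $v\geq1$, a Bernoulli variable $\chi_{c,v}$ of mean $\delta_l$ and a uniform random permutation $\sigma_{c,v}$ of $\{1,\dots,m_l\}$.
\end{itemize}
Define
\[
Y^c_{r,v}=\begin{cases}\zeta^c_{\sigma_{c,v}(r-m_l),v}&\text{if }r>m_l\text{ and }\eta_c=\chi_{c,v}=1,\\ \zeta^c_{r,v}&\text{otherwise.}\end{cases}
\]
In an active cluster, the second half of a few columns $v$ is thus a shuffled copy of the first half. Row $r$ of the cluster $(u,l)$ is stored in the observation at time $u+r$:
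\[
X_i=\Big(\omega_i,\big(Y^{(i-r,l)}_{r,v}\big)_{l\geq1,\ 1\leq r\leq2m_l,\ v\geq1}\Big).
\]
This sequence is strictly stationary, and the coordinates of $X_0$ are independent and uniform.

Let $D$ be the set of pairs $(x,y)$ such that some coordinate of $x$ equals some coordinate of $y$. Denoting by $x_0$ the first coordinate of $x$, put
\[
g(x,y)=-2\quad\text{on }D,\qquad g(x,y)=2+x_0+y_0\quad\text{off }D.
\]
All sections of $D$ are $P$-null, so \eqref{eq:dens} holds. For $|s|\leq1$, we have $\{g\leq s\}=D$ and $\theta(s)=0$. By the Borel--Cantelli lemma, the following holds almost surely for all $i<j$:
\begin{equation}\label{eq:pairs}
(X_i,X_j)\in D\iff u<i\leq u+m_l<j\leq u+2m_l\text{ for some active cluster }(u,l).
\end{equation}

\subsubsection{The mixing coefficients}

Fix $k\geq1$, and let $l_0$ be the first level with $2m_{l_0}>k$. Deactivating the clusters that contain both $0$ and $k$ makes the past and the future independent. By \eqref{eq:switch},
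\[
\beta(k)\leq3\sum_{l\geq l_0}2m_l\pi_l\leq12\epsilon m_{l_0}^{-\kappa}\leq b_{2m_{l_0}}\leq b_k .
\]

To bound $\alpha(k)$ we use the maximal correlation $\rho$ and its tensorization, Proposition \ref{prop:CF}, a standard tool in the construction of mixing sequences \cite{Br07}.

\begin{Lemma}\label{lem:mix}
Let $E$ be an event with $0<\PP(E)<1$. Suppose that $A$ is independent of $E$, and that $A$ and $B$ are independent under $\PP(\cdot\mid E^c)$. Then $\rho(A,B)\leq\sqrt{\PP(E)}\,\rho_E(A,B)$, where $\rho_E$ is computed under $\PP(\cdot\mid E)$.
\end{Lemma}

\begin{proof}
Let $f=f(A)$ and $f'=f'(B)$ be square integrable, with $\E f=0$. The law of $f$ is the same given $E$ and given $E^c$. In particular $\E[ff'\mid E^c]=0$, so
\[
|\E ff'|=\PP(E)\,|\E[ff'\mid E]|\leq\PP(E)\,\rho_E(A,B)\,\|f\|_2\,\E[f'^2\mid E]^{1/2}.
\]
It remains to note that $\E[f'^2\mid E]\leq\|f'\|_2^2/\PP(E)$.
\end{proof}

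Cut the array $Y^c$ of a cluster of level $l$ between two consecutive rows. One of the two parts lies within a single half of the array. Its entries are therefore independent and uniform, conditionally on all the variables $\eta_c$, $\chi_{c,v}$ and $\sigma_{c,v}$.

Apply Lemma \ref{lem:mix} with this part as $A$ and with $E=\{\eta_c=1\}$. Given $E$, the columns are independent, so Proposition \ref{prop:CF} reduces the problem to a single column $v$. There we apply Lemma \ref{lem:mix} again, with the event $\{\chi_{c,v}=1\}$. The two parts of the array thus have maximal correlation at most $\sqrt{\delta_l}$.

Distinct clusters are independent, and only those of level $l\geq l_0$ can contain both $0$ and $k$. By Proposition \ref{prop:CF},
\[
\alpha(k)\leq\rho(\F_0,\F^k)\leq\sup_{l\geq l_0}\sqrt{\delta_l}\leq a_k .
\]

\subsubsection{Failure of convergence}

Let $N_n=\#\{1\leq i<j\leq n:(X_i,X_j)\in D\}$. Each of $\Phi(e_n)$, $\Phi(e_n^\circ)$ and $\Phi(e_n')$ is at most $n^{-3/2}(N_n+\E N_n)$.

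Take first $n=m_l^3$. By \eqref{eq:pairs}, the clusters of level at most $l$ account for at most $2nm_l$ pairs. The probability that an active cluster of higher level meets $[1,n]$ is at most
\[
\sum_{l'>l}3m_{l'}\pi_{l'}\leq m_{l+1}^{-1/3}\leq1/n .
\]
Hence $\E N_n\leq2n^{4/3}+n$, and the three statistics tend to $0$ in probability along this subsequence. It remains to find subsequences along which they do not.

By \eqref{eq:pairs}, $U_n(0,k)$ is bounded by the sum of $m_l^2$ over the active clusters $(u,l)$ containing $k$. This sum is finite almost surely, since $\sum_lm_l\pi_l<\infty$, and its law depends neither on $n$ nor on $k$. Therefore
\begin{equation}\label{eq:Otight}
U_n(0,[n/2])=O_\PP(1).
\end{equation}

\emph{Case \textup{(ii)}.} Let $m=m_l$ and $n=4m$. If $j-i=d\leq m$, then $d$ clusters of level $l$ satisfy the inequalities in \eqref{eq:pairs}. Hence $\PP\{(X_i,X_j)\in D\}\geq1-(1-\pi_l)^d\geq d\pi_l/2$. There are $d$ such pairs with $i\leq n/2<j$, so
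\[
\E U_n(0,n/2)\geq\frac{\pi_l}2\sum_{d=1}^md^2\geq\frac{\epsilon m^{3/2}}6=\frac{\epsilon n^{3/2}}{48}.
\]
By \eqref{eq:Otight}, $\Phi(e_n)\geq\epsilon/48-o_\PP(1)$ along this subsequence.

\emph{Case \textup{(iii)}.} Let $m=m_l$ and $n=4\lceil m^{4/3}\rceil$, so that $m^2/n^{3/2}\to1/8$. At least $2m^{4/3}$ clusters of level $l$ lie in $[1,n]$. With probability at least $1-e^{-2\epsilon}$ one of them, say $(u,l)$, is active. On this event, $N_n\geq U_n(0,u+m)\geq m^2$, and thus $\Phi(e_n^\circ)\geq m^2/n^{3/2}$. Moreover, by \eqref{eq:Otight},
\[
e_n'(0,1/2)=n^{-3/2}\Big(U_n(0,n/2)-\frac n{2(n-1)}N_n\Big)\leq o_\PP(1)-\frac{N_n}{2n^{3/2}}.
\]
Neither $\Phi(e_n^\circ)$ nor $\Phi(e_n')$ tends to $0$ in probability along this subsequence. Theorem \ref{thm:opt} is proved.

\subsection{Proof of Corollary \ref{cor}}

The maps $f\mapsto\sup_{s,t}|f(s,t)|$ and $f\mapsto\sup_t\int f(s,t)^2\nu(ds)$ are continuous, for the uniform norm, on the closed subspace of bounded functions that are c\`adl\`ag in each variable. The first assertions thus follow from Theorems \ref{thm:1} and \ref{thm:2}. The last one follows from \eqref{eq:thetahat} and Proposition \ref{prop:lin}.

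\appendix

\section{Facts on mixing sequences}

Ibragimov's covariance inequality \cite{I} states that, for bounded variables $Y$ and $Y'$ measurable with respect to $\F_0$ and $\F^k$,
\begin{equation}\label{eq:ibr}
|\Cov(Y,Y')|\leq4\alpha(k)\|Y\|_\infty\|Y'\|_\infty .
\end{equation}
In this paper, the total variation distance between two laws is $\sup_A|\Lambda(A)-\Lambda'(A)|$.

\begin{Proposition}[Berbee \cite{Be}; see also \cite{DMR95}]\label{prop:coupling}
For random elements $A,B$ of Polish spaces, $\beta(\sigma(A),\sigma(B))$ is the total variation distance between their joint law and the product of their laws. If $\zeta_1,\dots,\zeta_N$ are such elements and $\beta(\sigma(\zeta_1,\dots,\zeta_{a-1}),\sigma(\zeta_a))\leq b$ for all $a$, then an extension of the probability space carries independent $\zeta_1^*,\dots,\zeta_N^*$ such that each $\zeta_a^*$ has the law of $\zeta_a$ and $\PP\{\zeta_a^*\neq\zeta_a\}\leq b$.
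\end{Proposition}

In the next two statements, $f$ is a bounded centered real function, $\xi_i=f(X_i)$ and $S_k=\xi_1+\dots+\xi_k$.

\begin{Proposition}[Dedecker and Rio {\cite[Proposition 1]{DR}}]\label{prop:DR}
For all $n$,
\[
\E\max_{k\leq n}S_k^2\leq16n\sum_{k\geq0}\E\big|\xi_0\,\E(\xi_k\mid\F_0)\big| .
\]
\end{Proposition}

\begin{Proposition}[\cite{DMR94,DR}]\label{prop:wip}
If $\sum_k\alpha(k)<\infty$, then $n^{-1/2}S_{[nt]}$ converges in distribution, for the uniform norm on $[0,1]$, to a Brownian motion with variance $\sum_{k\in\Z}\Cov(\xi_0,\xi_k)\geq0$.
\end{Proposition}

The maximal correlation $\rho(\mathcal A,\mathcal B)$ is the supremum of the correlations between square integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. It dominates the $\alpha$-mixing coefficient of these $\sigma$-algebras.

\begin{Proposition}[Cs\'aki and Fischer; see {\cite[Theorem 6.1]{Br07}}]\label{prop:CF}
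If the $\sigma$-algebras $\mathcal A_c\vee\mathcal B_c$, indexed by a countable set, are independent, then $\rho(\bigvee_c\mathcal A_c,\bigvee_c\mathcal B_c)=\sup_c\rho(\mathcal A_c,\mathcal B_c)$.
\end{Proposition}

\section{A norm of type 2}

The following result is due to Pisier and Xu \cite{PX}, who studied the type of the real interpolation spaces between sequences of bounded variation and bounded sequences. We include a direct proof of the case we need. For $x\in\R^d$, we set $x_0=0$.

\begin{Proposition}\label{prop:PX}
There is an absolute constant $\tau$ such that, for every $d$, the space $\R^d$ carries a norm of type 2 with constant $\tau$ satisfying
\[
\max_t|x_t|\leq\|x\|\leq2\sum_{t=1}^d|x_t-x_{t-1}| .
\]
\end{Proposition}

\begin{proof}
Let $V_k(x)$ be the maximum of $\sum_{j=1}^k|x_{t_j'}-x_{t_j}|$ over $0\leq t_1\leq t_1'\leq\dots\leq t_k\leq t_k'\leq d$, and put
\[
\|x\|^2=\sum_{k\text{ dyadic}}k^{-3/2}V_k(x)^2 .
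\]
The two inequalities in the statement are immediate. We prove the type estimate in three steps.

\emph{Step 1: decomposition.} Let $l$ be dyadic. Put $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $|x_t-x_{t_j}|>V_l(x)/l$. By the definition of $V_l$, fewer than $l$ times $t_1,t_2,\dots$ are produced. Let $x^{[l]}_t=x_{t_j}$, where $t_j$ is the last of the times $t_0,t_1,\dots$ not exceeding $t$.

Then $\max_t|x_t-x_t^{[l]}|\leq V_l(x)/l$ and $x^{[1]}=0$. Hence $x=\sum_{l\text{ dyadic}}(x^{[2l]}-x^{[l]})$. The term of index $l$ has at most $3l$ jumps. Since $V_{2l}\leq2V_l$, its entries are bounded by $2V_l(x)/l$.

\emph{Step 2: vectors with few jumps.} Let $y^a$ be finitely many vectors, each with at most $3l$ jumps, and suppose that $\max_t|y^a_t|\leq c_a$. Put $c^2=\sum_ac_a^2$. We claim that, for every $p>2$ and every $k$,
\begin{equation}\label{eq:atoms}
\Big\|V_k\Big(\sum_a\eps_ay^a\Big)\Big\|_2\leq C_p\,c\,k^{1-1/p}l^{1/p}.
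\end{equation}
We may assume that $c>0$. Let
\[
u_t=c^{-2}\sum_ac_a^2\,\#\{1\leq t'\leq t:y^a_{t'}\neq y^a_{t'-1}\}\in[0,3l].
\]
Then $\sum_a(y_t^a-y_{t'}^a)^2\leq4c^2\min(1,|u_t-u_{t'}|)$. Define $Y$ on $[0,4l]$ by $Y(u_t)=\sum_a\eps_ay_t^a$, interpolating linearly and keeping it constant after $u_d$. For an interval $J\subset[0,4l]$, let $Y(J)$ be the increment of $Y$ over $J$. Splitting $J$ at its first and last grid points shows that $\E Y(J)^2\leq12c^2\min(1,|J|)$. By Khintchine's inequality,
\[
(\E|Y(J)|^p)^{1/p}\leq C_p\,c\min(1,|J|^{1/2}).
\]
Up to a countable set, every interval is a disjoint union of intervals of the form $[i2^r,(i+1)2^r)$, with at most two for each $r\in\Z$. By H\"older's and Minkowski's inequalities,
\[
V_k\Big(\sum_a\eps_ay^a\Big)\leq2k^{1-1/p}\sum_{r\in\Z:\,2^r\leq4l}\Big(\sum_{0\leq i<4l2^{-r}}\big|Y([i2^r,(i+1)2^r))\big|^p\Big)^{1/p}.
\]
The term of index $r$ has $L^p$ norm at most $C_p\,c\,(4l2^{-r})^{1/p}\min(1,2^{r/2})$. These bounds are summable because $p>2$, and \eqref{eq:atoms} follows.

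\emph{Step 3: summation.} Given vectors $x^a$, put $\sigma_l^2=\sum_aV_l(x^a)^2$. Decompose each $x^a$ as in Step 1, and apply \eqref{eq:atoms} to the terms of index $l$, with $c=2\sigma_l/l$. Take $p=8$ if $k\leq l$, and $p=3$ if $k>l$. This gives
\[
k^{-3/4}\Big\|V_k\Big(\sum_a\eps_ax^a\Big)\Big\|_2\leq C\sum_{l\text{ dyadic}}\min\Big(\frac kl,\frac lk\Big)^{1/12}l^{-3/4}\sigma_l .
\]
Square and sum over dyadic $k$. By Young's convolution inequality,
\[
\E\Big\|\sum_a\eps_ax^a\Big\|^2\leq C\sum_{l\text{ dyadic}}l^{-3/2}\sigma_l^2=C\sum_a\|x^a\|^2.\qedhere
\]
\end{proof}

\end{document}
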